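# The optimal bias order of maximum-likelihood decoding from piecewise smooth channel representations in weak Gaussian noise

Claude

*Autonomous unpublished manuscript*

Channel representations encode a scalar by the responses of $n$ tuning curves, of which at most $N$ are active at a time. For the $\cos^2$ kernel with $N=3$, Felsberg, Öfjäll, and Lenz derived the maximum-likelihood decoder under independent Gaussian noise on the coefficients and described it as unbiased. We determine how close to unbiased this decoding principle can come for piecewise smooth tuning curves with constant sum and constant $l_2$-norm, where $3\le N<n$. As the noise level $\sigma$ tends to zero, the smallest attainable order of the worst-case bias is $\sigma^{2N-3}$ for odd $N$ and $\sigma^{2N-4}$ for even $N$. The lower bound does not require the tuning curves to be non-negative, unimodal, or shifts of each other. It is attained by shifts of one non-negative unimodal kernel: a power of the cosine for odd $N$, and a new smooth kernel for even $N$. In particular, the $\cos^2$ decoder has a bias of order $\sigma^3$ whenever $n>3$, and we compute its limiting profile. Widening the $\cos^2$ kernel does not change this order, whereas the $\cos^4$ kernel with overlap five achieves $\sigma^7$.

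**Keywords:** channel representations, population codes, maximum likelihood, bias, overlap, lower bounds

## 1. Introduction

This paper asks how much bias is unavoidable when a sparse population code is decoded by maximum likelihood. Channel representations (Granlund, 2000; Forssén, 2004) describe a feature, such as local orientation, by the responses of overlapping basis functions. The number of simultaneously active channels, the *overlap*, determines the cost of encoding. Bias matters because it survives averaging: if many decoded values are pooled, their random errors cancel, but a preference for certain positions on the channel grid remains.

Felsberg et al. (2015) require channel vectors of constant $l_1$- and $l_2$-norm and arrive at the $\cos^2$ kernel with overlap three. Their Theorem 2.4 gives the maximum-likelihood estimate (MLE) for independent Gaussian noise on the coefficients. With three channels, the code is a circle and this estimate is unbiased by symmetry. With more channels, the code consists of circular arcs in different planes, and the symmetry is lost.

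The closest study of such effects that we know is by Keemink and van Rossum (2025). They show that decoders become biased when few neurons are active, and they describe the attractive and repulsive biases of rectified cosine and von Mises tuning curves. In statistics, the $\sigma^2$ term of the bias of non-linear least squares is classical (Box, 1971), and it vanishes in the arc-length parametrization (Hougaard, 1982). These results analyze given tuning curves or remove the first term of an expansion. Here we optimize over the tuning curves and treat all orders. To our knowledge, no bound of this kind in terms of the overlap was known.

For piecewise smooth codes with $n$ channels and overlap $3\le N<n$, in the limit of weak Gaussian noise, we obtain the following.

- Two integers, read off from the derivatives of the code, decide whether the bias of the MLE is $o(\sigma^2)$, and in that case they give its exact order (Section 2.2).
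- Under the two constancy constraints, the bias is at least of order $\sigma^{2N-3}$ for odd $N$ and $\sigma^{2N-4}$ for even $N$ (Section 2.3).
- Both bounds are attained for every $N$ (Sections 2.4 and 2.5).
- The bias of the $\cos^2$ decoder is computed. Among even unimodal kernels with overlap three that satisfy the constraints, $\cos^2$ is the only one with bias $o(\sigma^2)$ (Section 3).

Our starting point is a one-dimensional form of the approximate distribution of least squares estimates due to Pázman (1984). The lower bound is related to the classical description of screw lines, the curves whose chord lengths depend only on parameter differences (von Neumann and Schoenberg, 1941). Everything needed is proved in the Supplementary Material.

## 2. Materials and Methods

### 2.1. Codes, Noise Model, and Bias

The measurement space is the circle $\mathbb T=\mathbb R/n\mathbb Z$, and $\|\cdot\|$ is the Euclidean norm. A continuous function is *piecewise smooth* if finitely many *knots* divide its domain into closed *pieces* on each of which it is $C^\infty$.

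A *code* is an injective, piecewise smooth map $\mathbf b:\mathbb T\to\mathbb R^n$ with no component identically zero. Its *overlap* is the largest number of non-zero components of any $\mathbf b(x)$. It is *normalized* if

$$\sum_j b_j(x)=1\quad\text{and}\quad\|\mathbf b(x)\|\text{ is constant}.\tag{1}$$

For non-negative codes, these are the two constraints of Felsberg et al. (2015).

A *kernel* is an even, non-negative, piecewise smooth function $b$, supported in $[-n/2,n/2]$ and non-increasing on the positive axis. It generates the components $b_j(x)=b(x-j)$. Differences on $\mathbb T$ are always taken in $(-n/2,n/2]$.

We observe $\mathbf c=\mathbf b(x)+\sigma\mathbf Z$, where $\mathbf Z$ is standard normal in $\mathbb R^n$. The MLE $\hat x$ is any measurable choice of a minimizer of $y\mapsto\|\mathbf c-\mathbf b(y)\|$. Its bias and worst-case bias are

$$\beta(x,\sigma)=\mathbb E[\hat x-x],\qquad B(\sigma)=\sup_x|\beta(x,\sigma)|.\tag{2}$$

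For normalized codes, $\hat x$ maximizes $\langle\mathbf c,\mathbf b(y)\rangle$. For the $\cos^2$ kernel, the maximum over $|y-j|\le1/2$ is proportional to the window score $\tilde r_1(j)+\sqrt2r_2(j)$ of Felsberg et al. (2015), so $\hat x$ is exactly their decoder.

All limits are taken for a fixed code as $\sigma\to0$. We write $B\gtrsim\sigma^p$ if $\liminf\sigma^{-p}B(\sigma)>0$, and $B\asymp\sigma^p$ if in addition $B=O(\sigma^p)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.2. The Order of the Bias

A code can depart from a screw line inside a piece or at a knot. Accordingly, we define

$$\begin{aligned}
r&=\min\{i\ge1:\ \|\mathbf b^{(i)}\|\text{ is non-constant on some piece}\},\\
s&=\min\{i\ge1:\ \text{the one-sided values of }\mathbf b^{(i)}\text{ differ at some knot}\},\\
q&=\min(2r,\,2s-1),
\end{aligned}\tag{3}$$

with $\min\emptyset=\infty$.

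**Theorem 2.1.** *(Order of the bias)* For any code, $q\le2$ implies $B\gtrsim\sigma^2$, and $3\le q<\infty$ implies $B\asymp\sigma^q$.

The norm of $\mathbf b$ itself does not enter (3). What controls the bias is the constancy of the norms of its derivatives.

### 2.3. The Lower Bound

Sparsity limits $r$ and $s$. If both are large, the code satisfies a single linear differential equation with constant coefficients, and no channel can stay switched off on an interval. Let

$$p(N)=\begin{cases}2N-3,&N\text{ odd},\\2N-4,&N\text{ even}.\end{cases}\tag{4}$$

**Theorem 2.2.** *(Lower bound)* Let $3\le N<n$. Every normalized code with overlap at most $N$ has $q\le p(N)$, and hence $B\gtrsim\sigma^{p(N)}$. If normalization is dropped, then still $q\le2N$ and $B\gtrsim\sigma^{2N}$.

### 2.4. Optimal Kernels for Odd Overlap

For $m\ge1$ and $M=2m+1$, consider the cosine-power window (see Harris, 1978)

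$$b_*(x)=A\cos^{2m}(\pi x/M)\quad\text{for }|x|\le M/2,\qquad A=\frac{4^m}{M\binom{2m}{m}},\tag{5}$$

with $b_*=0$ elsewhere. The case $m=1$ is the $\cos^2$ kernel.

**Theorem 2.3.** *(Odd overlap)* Let $N=2m+1<n$. The kernel (5) generates a normalized code with overlap $N$, constant speed $v=\|\mathbf b'\|$, and $B\asymp\sigma^{2N-3}$. For every $\xi>0$,

$$\lim_{\sigma\to0}\frac{\beta(\tfrac12+\sigma\xi,\sigma)}{\sigma^{4m-1}}=\frac{2mA^2}{v}\Big(\frac\pi M\Big)^{4m}\xi^{2m}\int_\xi^\infty(t-\xi)^{2m-1}\varphi(vt)\,dt.\tag{6}$$

### 2.5. Optimal Kernels for Even Overlap

The bias (6) arises where one channel is switched off and another is switched on. One more unit of overlap allows a gradual transition. Smoothing the kernel removes the knot, but it also disturbs the constancy of the norms of $\mathbf b$ and its derivatives. We show that the $2m$ norms that matter can be restored simultaneously and exactly, while the kernel stays unimodal.

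**Theorem 2.4.** *(Even overlap)* For every even $N\ge4$, there is a $C^\infty$ kernel that generates, for every $n>N$, a normalized code with overlap $N$ and $B\asymp\sigma^{2N-4}$.

Thus the optimal exponents for normalized codes with $N=3,4,5,6,7,8,\dots$ are $3,4,7,8,11,12,\dots$.

## 3. Results

We now apply the theorems to specific kernels. All values are analytic.

### 3.1. The Case of Overlap Three

For the $\cos^2$ kernel, $v^2=2\pi^2/27$ and $A^2(\pi/3)^4=v^4$. For $n>3$ and $w>0$, equation (6) becomes

$$\beta\Big(\frac12+\frac{\sigma w}{v},\sigma\Big)=\frac{2w^2}{v}\big(\varphi(w)-w\Phi(-w)\big)\sigma^3+o(\sigma^3).\tag{7}$$

At $w=1$, the leading term is about $0.195\,\sigma^3$ channel spacings. The sign is positive, so estimates are pushed away from the boundary between two decoding windows. Although this decoder is biased, its kernel is the best one available at this overlap.

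**Theorem 3.1.** *(Characterization of the $\cos^2$ kernel)* Let $n>3$, and let a kernel $b$ generate a normalized code with overlap at most three. Then either $b$ is the kernel (5) with $m=1$, or $B\gtrsim\sigma^2$.

Felsberg et al. (2015, Theorem 2.2) attribute the uniqueness of $\cos^2$ to the two norm constraints. These alone do not suffice. For $0<|\varepsilon|<1/(2\pi)$, the warped kernel $b_*(x+\varepsilon\sin2\pi x)$ traces the same curve at a varying speed, so it satisfies (1) with overlap three. Theorem 3.1 restores uniqueness by means of the bias.

### 3.2. Comparison of Kernels

**TABLE 1 | Order of the bias when $n$ exceeds the overlap.**

| Kernel | Overlap | Normalized | $r$ | $s$ | $B(\sigma)$ |
|---|---|---|---|---|---|
| Quadratic B-spline | 3 | no | 1 | 2 | $\gtrsim\sigma^2$ |
| Warped $\cos^2$ | 3 | yes | 1 | 2 | $\gtrsim\sigma^2$ |
| $\frac2N\cos^2(\pi x/N)$ | any $N\ge3$ | yes | $\infty$ | 2 | $\asymp\sigma^3$ |
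| Theorem 2.4 | 4 | yes | 2 | $\infty$ | $\asymp\sigma^4$ |
| $\frac8{15}\cos^4(\pi x/5)$ | 5 | yes | $\infty$ | 4 | $\asymp\sigma^7$ |
| Theorem 2.4 | 6 | yes | 4 | $\infty$ | $\asymp\sigma^8$ |

Additional overlap does not improve the order of the $\cos^2$ kernel. At overlap five, changing to $\cos^4$ gains four powers of $\sigma$. It also raises the Fisher information $v^2/\sigma^2$ by the factor $20/9$, since $v^2$ increases from $2\pi^2/125$ to $8\pi^2/225$.

## 4. Discussion

Within the two constancy constraints, every two additional active channels can reduce the bias of the MLE by four powers of $\sigma$, and no piecewise smooth design does better. Giving up both constraints can add at most four to the exponent. Three limitations should be kept in mind:

1. The lower bound concerns the MLE under independent Gaussian noise of equal variance on the coefficients. It does not cover bias-corrected or recurrent decoders, or noise on the stimulus.
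2. The results are asymptotic for a fixed code. They do not rank kernels at a given noise level, and the constants have not been optimized.
3. The kernels for even overlap are obtained from a convergent iteration, not in closed form.

Under these conditions, the $\cos^2$ kernel is the first member of a sequence of kernels with optimal bias order, one for each overlap.

## Supplementary Material

Codes are regarded as periodic functions on $\mathbb R$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### S1. Two Lemmas

Write $v(x)=\|\mathbf b'(x)\|$ and

$$H_x(t)=\frac{\langle\mathbf b(x+t)-\mathbf b(x),\mathbf b'(x+t)\rangle}{v(x+t)},\qquad S_x(t)=H_x(t)+H_x(-t).$$

**Lemma 1.** Let $\mathbf b'$ be Lipschitz and non-zero near a compact set $K\subset\mathbb T$. Suppose $|S_x(t)|\le Ct^p$ for all $x\in K$ and small $t>0$. Then $\beta(x,\sigma)=O(\sigma^p)$ uniformly on $K$. If, moreover, $x_\sigma\to x_0$ in $K$ and $\sigma^{-p}S_{x_\sigma}(\sigma t)\to S^*(t)$ for each $t>0$, then

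$$\sigma^{-p}\beta(x_\sigma,\sigma)\to-\int_0^\infty\varphi(v(x_0)t)\,S^*(t)\,dt.$$

*Proof.* The derivative of $\frac12\|\mathbf b(y)-\mathbf c\|^2$ is $\psi(y)=\langle\mathbf b(y)-\mathbf c,\mathbf b'(y)\rangle$, and $\psi'=v^2+\langle\mathbf b-\mathbf c,\mathbf b''\rangle$ almost everywhere. Choose $\delta>0$ and then $\varepsilon>0$ so small that the following hold for all $x\in K$:

- If $\|\mathbf c-\mathbf b(x)\|\le\varepsilon$, then $\psi$ is strictly increasing on $[x-\delta,x+\delta]$.
- If $y\in\mathbb T$ and $|y-x|\ge\delta$, then $\|\mathbf b(y)-\mathbf b(x)\|>2\varepsilon$. This uses injectivity and compactness.

On the event $\sigma\|\mathbf Z\|\le\varepsilon$, the estimate $\hat x$ is therefore the unique zero of $\psi$ in $(x-\delta,x+\delta)$. For $0<t\le\delta$, we then have $\hat x-x>t$ iff $\psi(x+t)<0$, and $\hat x-x<-t$ iff $\psi(x-t)>0$. The variable $\psi(x\pm t)/v(x\pm t)$ is normal with mean $H_x(\pm t)$ and variance $\sigma^2$. Integrating the two tail probabilities gives

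$$\beta(x,\sigma)=\int_0^\delta\big[\Phi(-H_x(t)/\sigma)-\Phi(H_x(-t)/\sigma)\big]dt+O(e^{-\kappa/\sigma^2}).$$

By the mean value theorem, the integrand is $-\sigma^{-1}S_x(t)\varphi(\theta/\sigma)$ for some $\theta$ between $H_x(t)$ and $-H_x(-t)$. Uniformly on $K$, $\theta=v(x)t+O(t^2)$, so $\theta\ge v(x)t/2$ if $\delta$ was chosen small enough. Substitute $\sigma t$ for $t$. After division by $\sigma^p$, the integrand is dominated by $Ct^p\varphi(\kappa t)$, and both claims follow. ∎

**Lemma 2.** Let $\mathbf g$ be a $C^\ell$ curve with $\|\mathbf g^{(i)}\|$ constant for $0\le i<\ell$. For $i,j\le\ell$ with $i+j<2\ell$, the product $\gamma_{ij}=\langle\mathbf g^{(i)},\mathbf g^{(j)}\rangle$ is zero if $i+j$ is odd, and equals $(-1)^{(i-j)/2}\|\mathbf g^{((i+j)/2)}\|^2$ otherwise.

*Proof.* Use induction on the index sum. Differentiating a constant $\gamma_{ij}$ with $i,j<\ell$ gives $\gamma_{i+1,j}=-\gamma_{i,j+1}$. Thus the products with the next index sum alternate in sign. If that sum is odd, the symmetry $\gamma_{ij}=\gamma_{ji}$ makes them zero. If it is even, they are determined by the middle product, which is constant. ∎

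### S2. Proof of Theorem 2.1

**A formula for $S_x$ when $3\le q<\infty$.** Put $k=\min(r,s)\ge2$. Then $\mathbf b\in C^{k-1}$, $\mathbf b^{(k-1)}$ is Lipschitz, and $\|\mathbf b^{(i)}\|^2=C_i$ is constant on $\mathbb T$ for $1\le i<k$. The speed $v$ is constant, and positive by injectivity. Let

$$G_i(u,w)=\langle\mathbf b^{(i)}(u),\mathbf b^{(i)}(w)\rangle,\qquad(JG)(x,y)=\iint_{x<u<w<y}G(u,w)\,du\,dw\quad(x\le y).$$

By Fubini's theorem,

$$(J^iG)(x,y)=\iint_{x<u<w<y}\frac{(u-x)^{i-1}(y-w)^{i-1}}{(i-1)!^2}\,G(u,w)\,du\,dw,\qquad J^i1=\frac{(y-x)^{2i}}{(2i)!}.\tag{8}$$

For $0\le i<k$, we have $\frac12\|\mathbf b^{(i)}(y)-\mathbf b^{(i)}(x)\|^2=JG_{i+1}(x,y)$. Hence $G_i=C_i-JG_{i+1}$ for $1\le i<k$, and

$$D(x,y):=\tfrac12\|\mathbf b(y)-\mathbf b(x)\|^2=\sum_{i=1}^{k-1}(-1)^{i-1}C_i\frac{(y-x)^{2i}}{(2i)!}+(-1)^{k-1}J^kG_k(x,y).$$

Define $(LP)(x,t)=\partial_t[P(x,x+t)-P(x-t,x)]$. Then $vS_x(t)=LD(x,t)$, and $L$ annihilates functions of $y-x$. Therefore

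$$vS_x(t)=(-1)^{k-1}LJ^kG_k(x,t).\tag{9}$$

By (8), $LJ^k$ annihilates constants and satisfies

$$|LJ^kG(x,t)|\le Ct^{2k-1}\sup_{[x-t,x+t]^2}|G|.\tag{10}$$

**Case $2\le r<s$, where $q=2k$.** Here $G_k$ is Lipschitz. Subtracting the constant $G_k(x,x)$ and using (9) and (10) gives $|S_x(t)|\le Ct^{2k}$. Lemma 1 yields $B=O(\sigma^{2k})$.

Choose $x$ inside a piece with $\mu:=(\|\mathbf b^{(k)}\|^2)'(x)\ne0$. On $[x-t,x+t]^2$,

$$G_k(u,w)=\text{const}+\mu\,\frac{u+w}2+O(t^2).$$

By the symmetry of the weight in (8), $J^k$ maps $(u+w)/2$ to $\frac{x+y}2\,(y-x)^{2k}/(2k)!$. Thus

$$vS_x(t)=(-1)^{k-1}\mu\,\frac{2k+1}{(2k)!}\,t^{2k}+O(t^{2k+1}).$$

By Lemma 1, $\sigma^{-2k}\beta(x,\sigma)$ has a non-zero limit.

**Case $2\le s\le r$, where $q=2k-1$.** Since $G_k$ is bounded, (9), (10), and Lemma 1 give $B=O(\sigma^{2k-1})$.

Move the origin to a knot where the one-sided $k$th derivatives $\mathbf a_-$ and $\mathbf a_+$ differ. Put $G^0(u,w)=\langle\mathbf a_{\operatorname{sgn}u},\mathbf a_{\operatorname{sgn}w}\rangle$ and $P=J^kG^0$. The function $P$ is $C^1$ and positively homogeneous of degree $2k$, and $G_k-G^0=O(|u|+|w|)$. Thus (9), (10), and Lemma 1 give, for every real $\xi$,

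$$\sigma^{1-2k}\beta(\sigma\xi,\sigma)\to\frac{(-1)^k}{v}\int_0^\infty\varphi(vt)\,LP(\xi,t)\,dt.\tag{11}$$

Suppose this limit vanishes for every $\xi$. By homogeneity, $\int_0^\infty\varphi(\lambda t)LP(\xi,t)\,dt=0$ for all $\xi$ and all $\lambda>0$. Uniqueness of the Laplace transform, in the variable $t^2$, gives $LP=0$. Since $P(\xi,\xi)=0$, it follows that $P(\xi,\xi+t)=P(\xi-t,\xi)$.

For fixed $t>0$, the function $\xi\mapsto P(\xi,\xi+t)$ thus has period $t$. It equals $\|\mathbf a_-\|^2t^{2k}/(2k)!$ for $\xi\le-t$, and hence everywhere. Taking $\xi>0$ gives $\|\mathbf a_+\|=\|\mathbf a_-\|$. Taking $\xi=-t/2$ then gives $\langle\mathbf a_-,\mathbf a_+\rangle=\|\mathbf a_-\|^2$. So $\mathbf a_-=\mathbf a_+$, a contradiction. Some limit (11) is therefore non-zero, and $B\gtrsim\sigma^{2k-1}$.

**Case $r=1$.** At some $x$ inside a piece, $(v^2)'(x)\ne0$, which forces $v(x)>0$. Taylor expansion gives $H_x(t)=v(x)t+v'(x)t^2/2+O(t^3)$. Lemma 1 with $K=\{x\}$ gives the classical limit $\sigma^{-2}\beta(x,\sigma)\to-v'(x)/(2v(x)^3)\ne0$.

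**Case $s=1<r$.** The speed is a positive constant on each piece. Move the origin to a knot with one-sided velocities $\mathbf a_-\ne\mathbf a_+$. We show that $B\gtrsim\sigma$. Suppose instead that $B(\sigma)/\sigma\to0$ along a sequence, and take all limits along it.

Let $T_\sigma(\mathbf z)$ be $\hat x/\sigma$ for the observation $\mathbf c=\mathbf b(0)+\sigma\mathbf z$. Since $\|\mathbf b(y)-\mathbf b(0)\|\ge\kappa|y|$ on $\mathbb T$, we have $|T_\sigma(\mathbf z)|\le C\|\mathbf z\|$. The Gaussian convolutions $F_\sigma(\mathbf z)=\mathbb E\,T_\sigma(\mathbf z+\mathbf Z)$ therefore extend to entire functions that are locally bounded uniformly in $\sigma$. In particular, they are locally equicontinuous.

For $\xi<0$, we have $(\mathbf b(\sigma\xi)-\mathbf b(0))/\sigma\to\xi\mathbf a_-$. Wrapping around $\mathbb T$ has exponentially small probability, so $\beta(\sigma\xi,\sigma)=o(\sigma)$ implies $F_\sigma(\xi\mathbf a_-)\to\xi$. By Vitali's convergence theorem, this also holds for $\xi>0$.

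Let $\Gamma(t)=t\,\mathbf a_{\operatorname{sgn}t}$, the locally uniform limit of $(\mathbf b(\sigma t)-\mathbf b(0))/\sigma$. Every limit point of $T_\sigma(\mathbf z)$ minimizes $\|\mathbf z-\Gamma(t)\|$. At $\mathbf z=\mathbf a_-$, the unique minimizer is

$$t^*=\max(\langle\mathbf a_-,\mathbf a_+\rangle,0)/\|\mathbf a_+\|^2.$$

Let $e(\mathbf z)$ be the largest distance from $t^*$ of a minimizer at $\mathbf z$. Then $e(\mathbf z)\le C(1+\|\mathbf z\|)$, and $e(\mathbf z)\to0$ as $\mathbf z\to\mathbf a_-$. Minimizers scale with positive multiples of $\mathbf z$, so the reverse Fatou lemma gives, for $\xi>0$,

$$|1-t^*|=\lim_\sigma|F_\sigma(\xi\mathbf a_-)/\xi-t^*|\le\mathbb E\,e(\mathbf a_-+\mathbf Z/\xi).$$

Letting $\xi\to\infty$ yields $t^*=1$, that is, $\langle\mathbf a_-,\mathbf a_+\rangle=\|\mathbf a_+\|^2$. Reversing the direction of $x$ yields $\langle\mathbf a_-,\mathbf a_+\rangle=\|\mathbf a_-\|^2$. Hence $\mathbf a_-=\mathbf a_+$, a contradiction. ∎

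### S3. Proof of Theorem 2.2

By Theorem 2.1, it suffices to bound $q$. Suppose the code is normalized and $q>p(N)$, allowing $q=\infty$. Put $m=\lfloor(N-1)/2\rfloor$. For either parity of $N$, we get

$$r\ge N-1,\qquad s\ge2m+1.$$

Thus $\mathbf b\in C^{2m}$. As $N-2\le2m$, the norms $\|\mathbf b^{(i)}\|$ are constant on all of $\mathbb T$ for $0\le i\le N-2$.

Every open interval inside a piece contains an open subinterval $I$ on which the set of active channels is fixed: take a neighborhood of a point where their number is largest. Choose a set $\Omega$ of exactly $N$ indices containing these channels, and put $\mathbf g=\mathbf b-\mathbf 1_\Omega/N$ on $I$. The curve $\mathbf g$ lies in the $(N-1)$-dimensional space of vectors with support in $\Omega$ and sum zero. Moreover, $\|\mathbf g\|^2=\|\mathbf b\|^2-1/N$, which is positive because $\mathbf b$ is not constant on $I$.

Apply Lemma 2 with $\ell=N-1$. The products $\gamma_{ij}$ that it covers are constants independent of $I$. Let $d$ be the largest integer for which $\mathbf g,\dots,\mathbf g^{(d-1)}$ are linearly independent. Then $1\le d\le N-1$, and $d$ is determined by these constants. We have

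$$\mathbf g^{(d)}=\sum_{i<d}\lambda_i\mathbf g^{(i)},\qquad\text{where }\sum_{i<d}\gamma_{ji}\lambda_i=\gamma_{jd}\quad(j<d).\tag{12}$$

So the $\lambda_i$ are also constants independent of $I$. There are two cases.

- If $d$ is even, then $d\le2m$. Differentiating (12) removes $\mathbf 1_\Omega$ and gives an equation of order $d+1$ for $\mathbf b$.
- If $d$ is odd, then $d\le2m+1$. By Lemma 2, the system for the $\lambda_i$ splits by parity, and its even part has zero right-hand side. Thus $\lambda_0=0$, and (12) is already an equation of order $d$ for $\mathbf b$.

In both cases, $\mathbf b$ satisfies one linear differential equation with constant coefficients and order at most $2m+1$ on a dense union of intervals. By continuity, it does so on every piece. Since $\mathbf b\in C^{2m}$, the initial data agree at each knot. Hence $\mathbf b$ is a single solution on $\mathbb R$ and is real analytic. Each component then has finitely many zeros on $\mathbb T$, so the overlap is $n>N$. This is a contradiction.

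Without normalization, suppose $q>2N$. Then $r,s\ge N+1$. Apply the same argument to $\mathbf g=\mathbf b'$, which lies in an $N$-dimensional space on each $I$, with $\ell=N$. Now (12) is an equation of order at most $N+1$ for $\mathbf b\in C^N$, and the same contradiction follows. ∎

### S4. Proof of Theorem 2.3

A kernel that is strictly decreasing on $[0,3/2]$ generates an injective map for $n\ge4$. Indeed, a largest component identifies a nearest integer $j$, its value gives $|x-j|$, and the sign of $b_{j+1}-b_{j-1}$ gives the side.

Put $\omega=2\pi/M$. The $M$-periodic extension of (5) is

$$f(x)=\sum_{\nu=-m}^m\alpha_\nu e^{\mathrm i\nu\omega x},\qquad\alpha_\nu=\frac{\binom{2m}{m+\nu}}{M\binom{2m}m}>0.\tag{13}$$

Between consecutive half-integers, exactly $M$ channels are active, with values $f(x-j)$, $j\in\mathbb Z_M$. The frequencies $\nu$ are distinct modulo $M$, so

$$\sum_{j\in\mathbb Z_M}f(x-j)=1,\qquad\sum_{j\in\mathbb Z_M}f^{(i)}(x-j)^2=M\sum_\nu\alpha_\nu^2(\nu\omega)^{2i}.\tag{14}$$

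The code is therefore normalized and has $r=\infty$.

At a half-integer, one channel ends and another begins, each with a zero of order $k=2m$. These channels are distinct because $n>M$. Hence $s=2m$ and $q=4m-1=2N-3$, and Theorem 2.1 gives the order of $B$.

For the profile, put $\Lambda=A^2(\pi/M)^{4m}$. At the knot, $\|\mathbf a_-\|=\|\mathbf a_+\|$ and $\|\mathbf a_--\mathbf a_+\|^2=2\Lambda\,k!^2$. By (8), up to a function of $y-x$,

$$P(x,y)=-\Lambda|x|^ky^k\,1_{\{x<0<y\}}.$$

For $\xi>0$, this gives $LP(\xi,t)=k\Lambda\xi^k(t-\xi)_+^{k-1}$. Substitution in (11) proves (6). ∎

### S5. Proof of Theorem 2.4

Let $N=2m+2$ and $M=2m+1$, and keep $b_*$, $f$, and $\omega$ as above. For small $\eta\in(0,1/4)$, we construct an even $C^\infty$ function $b$ with three properties:

- It is strictly decreasing on $[0,M/2+\eta]$ and zero beyond.
- Its integer shifts sum to one.
- The sums $\sum_{j\in\mathbb Z}b^{(i)}(x-j)^2$ are constant for $0\le i<2m$.

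Such a kernel generates a normalized code with overlap $N$, $s=\infty$, and $r\ge2m$. Hence $q\ge4m=p(N)$, and Theorems 2.2 and 2.1 complete the proof. All constants below are independent of $\eta$.

**Step 1: The equation.** Fix an even $C^\infty$ probability density $\rho$ that is positive on $(-1,1)$ and zero elsewhere. Let $b_\eta$ and $f_\eta$ be the convolutions of $b_*$ and $f$ with $\eta^{-1}\rho(\cdot/\eta)$. Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,-1/2]$ and $\chi(\xi)+\chi(-\xi)=1$. Put $\chi_\eta(x)=\chi((|x|-M/2)/\eta)$.

Write $\mathcal H^a$ for the $L^2$ Sobolev space of order $a$. Let $X$ be the space of real, even, $M$-periodic functions $h\in\mathcal H^M$ with

$$\sum_{j\in\mathbb Z_M}h(x-j)=0,\qquad h^{(i)}(M/2)=0\quad(0\le i<2m).$$

It embeds continuously in $C^{2m}$. We seek the kernel in the form

$$b=b_\eta+\chi_\eta h,\qquad h\in X.$$

Its $M$-periodization is $f_\eta+h$, so its integer shifts sum to one.

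Let $Y$ be the space of tuples $(y_i)_{0\le i<2m}$ of real, even, 1-periodic functions $y_i\in\mathcal H^{M-i}$ with mean zero. With $\Pi$ denoting subtraction of the mean, define

$$Q(g,h)_i=\Pi\sum_{j\in\mathbb Z_M}g^{(i)}(x-j)h^{(i)}(x-j),\qquad R_\eta(h)_i=\Pi\sum_{j\in\mathbb Z}b^{(i)}(x-j)b^{(i)}(x-j-M).$$

Each $\mathcal H^{M-i}$ is an algebra, so $Q$ is a bounded bilinear map from real, even, $M$-periodic $\mathcal H^M$ functions to $Y$. Expanding the square of the periodization gives

$$\Pi\sum_{j\in\mathbb Z}b^{(i)}(x-j)^2=Q(f_\eta+h,f_\eta+h)_i-2R_\eta(h)_i.$$

As in (14), $Q(f_\eta,f_\eta)=0$. The required constancy is therefore equivalent to

$$Q(f,h)=Q(f-f_\eta,h)-\tfrac12Q(h,h)+R_\eta(h).\tag{15}$$

**Step 2: $Q(f,\cdot):X\to Y$ is an isomorphism.** First allow complex functions without a parity condition. The vanishing sum of shifts means that

$$h(x)=\sum_{0<|\nu|\le m}\ \sum_{l\in\mathbb Z}h_{\nu l}\,e^{\mathrm i(\nu\omega+2\pi l)x}.$$

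For $l\ne0$, the $l$th Fourier coefficient of the equation $Q(f,h)_i=y_i$ reads

$$M\sum_{0<|\nu|\le m}\alpha_\nu\tau_{\nu l}^{\,i}\,h_{\nu l}=\hat y_i(l),\qquad\tau_{\nu l}=\nu\omega(\nu\omega+2\pi l),\qquad0\le i<2m.$$

This is a square Vandermonde system. Its nodes are distinct, because $|\nu+\nu'|<M$ and

$$\tau_{\nu l}-\tau_{\nu'l}=\omega^2(\nu-\nu')(\nu+\nu'+Ml).$$

As $|l|\to\infty$, the scaled nodes $\tau_{\nu l}/l$ tend to the distinct numbers $2\pi\nu\omega$. The scaled matrices thus have uniformly bounded inverses, and the unique solution satisfies

$$|h_{\nu l}|\le C\sum_i|l|^{-i}|\hat y_i(l)|.$$

This bounds the $\mathcal H^M$ norm of the part with $l\ne0$ by $C\|y\|_Y$.

The $2m$ coefficients $h_{\nu0}$ do not affect $Q(f,h)$. They are determined uniquely and boundedly by the $2m$ conditions at $M/2$, which form a Vandermonde system with nodes $\mathrm i\nu\omega$. By uniqueness, real even data give a real even solution.

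**Step 3: Solution of (15).** For $|\xi|\le1$, rescale:

$$U(\xi)=\eta^{-2m}b(M/2+\eta\xi)=U_\eta(\xi)+\chi(\xi)\tilde h(\xi),$$

where $U_\eta$ and $\tilde h$ are the corresponding rescalings of $b_\eta$ and $h$. As $\eta\to0$, $U_\eta$ converges with all derivatives to $U_0$, the convolution of $\rho$ with $A(\pi/M)^{2m}(-\xi)_+^{2m}$.

By Taylor's formula and the conditions at $M/2$, the derivatives of $\tilde h$ up to order $2m$ are bounded by $C\|h\|_X$. The $L^2$ norm of its derivative of order $M$ is at most $\eta^{1/2}\|h\|_X$. Thus

$$\|\tilde h\|_{\mathcal H^M(-1,1)}\le C\|h\|_X.\tag{16}$$

The product $b^{(i)}(x)b^{(i)}(x-M)$ vanishes unless $x=M/2+\eta\xi$ with $|\xi|\le1$. There it equals $(-1)^i\eta^{4m-2i}U^{(i)}(\xi)U^{(i)}(-\xi)$. Its $\mathcal H^{M-i}$ norm in $x$ is therefore at most

$$C\eta^{4m-2i-(M-i)+1/2}\|U\|^2_{\mathcal H^M(-1,1)}\le C\eta^{1/2}\|U\|^2_{\mathcal H^M(-1,1)},$$

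since $i\le2m-1$. The same estimate holds for the associated bilinear expression. By (16), the norm and the Lipschitz constant of $R_\eta$ on the unit ball of $X$ are both $O(\eta^{1/2})$.

Also, $\|f-f_\eta\|_{\mathcal H^M}=O(\eta)$. Applying the inverse from Step 2 to the right-hand side of (15) thus gives a contraction of the ball $\|h\|_X\le C'\eta^{1/2}$ into itself, for large fixed $C'$ and small $\eta$. Let $h$ be its fixed point.

**Step 4: Monotonicity.** For small $\eta$, we check $b'<0$ on four intervals.

- On $(0,1/2]$, we have $f'(x)\le-\kappa x$. The function $b-f$ is even and tends to zero in $C^2[-1/2,1/2]$, so $|b'(x)-f'(x)|=o(1)\,x$.
- On $[1/2,M/2-\eta]$, use $b_*'(y)\le-\kappa(M/2-y)^{2m-1}$ for $1/4\le y\le M/2$. Half the mass of the mollifier lies at $y\le x$, so $b_\eta'(x)\le-\frac\kappa2(M/2-x)^{2m-1}$. Taylor's formula gives $|h'(x)|\le C\eta^{1/2}(M/2-x)^{2m-1}$, which is smaller.
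- On $[M/2-\eta,M/2+\eta/2]$, (16) shows that $U'\to U_0'$ uniformly, and $U_0'<0$ on $[-1,1/2]$.
- On $[M/2+\eta/2,M/2+\eta)$, we have $\chi_\eta=0$ and $b'=b_\eta'<0$.

Since $b$ vanishes from $M/2+\eta$ on, it is also non-negative.

**Step 5: Smoothness.** So far, $b\in C^{2m}$. By Lemma 2 with $\ell=2m$, the sums $\sum_jb^{(i)}(x-j)b^{(2m)}(x-j)$ are constant for $i<2m$. Together with $\sum_{j\in\mathbb Z_M}h^{(2m)}(x-j)=0$, they form $M$ linear equations for $\mathbf h^{(2m)}(x)$, where $\mathbf h(x)=(h(x-j))_{j\in\mathbb Z_M}$. The coefficients and right-hand sides are smooth functions of $x,\mathbf h,\dots,\mathbf h^{(2m-1)}$.

The rows of this system are $(1,\dots,1)$ and $(w_i(x-j))_j$, where $w_i$ is the $M$-periodization of $\chi_\eta b^{(i)}$. At distance more than $\eta$ from $M/2+M\mathbb Z$, we have $w_i=(f_\eta+h)^{(i)}$. Elsewhere, $w_i$ and $f^{(i)}$ are both $O(\eta)$. Thus $w_i\to f^{(i)}$ uniformly.

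The limiting matrix is invertible for every $x$. In the discrete Fourier basis, the row of ones accounts for $\nu=0$, and by (13) the remaining block is a Vandermonde matrix with nodes $\mathrm i\nu\omega$, up to non-zero column factors. By compactness, the actual matrix is invertible for all $x$ once $\eta$ is small. Hence $\mathbf h^{(2m)}$ is a smooth function of $x$ and the lower derivatives. By induction, $h$ and $b$ are $C^\infty$. ∎

### S6. Proof of Theorem 3.1

Suppose $B\gtrsim\sigma^2$ fails. By Theorem 2.1, $r,s\ge2$, so the code is $C^1$ with constant positive speed. We have $b(3/2)=0$, since otherwise four channels would be active at $x=1/2$. Thus $b$ vanishes outside $(-3/2,3/2)$, and its 3-periodization $g$ is $C^1$.

By (1), the curve $(g(x-j))_{j\in\mathbb Z_3}$ lies on a circle with center $(1,1,1)/3$. It is $C^1$, has constant positive speed, and has period three. It is therefore a uniform rotation, and

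$$g(x)=\tfrac13+a\cos(2\pi lx/3+\theta)$$

with $a>0$ and a positive integer $l$. The maximum at zero gives $\theta=0$ modulo $2\pi$. Monotonicity on $[0,3/2]$ gives $l=1$, and $g(3/2)=0$ gives $a=1/3$. Hence $b(x)=\frac23\cos^2(\pi x/3)$ on $[-3/2,3/2]$. ∎
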